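\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\begin{document}

\title{Compensating strategic artists in music streaming platforms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which popularity indices guarantee a pure Nash equilibrium when each artist chooses her vector of streams from a finite menu and revenue is shared in proportion to the index. We consider three or more artists and decomposable indices that ignore the names of users. With a fixed subscriber base, an index that also ignores the names of artists offers this guarantee if and only if it is a generalized pro-rata index or belongs to an explicit one-parameter family containing the Shapley index. If users who stream nothing cancel their subscriptions, that family shrinks to the Shapley index. In this case we also obtain the complete list of indices that may treat artists differently. If artists bear production costs, the Shapley index is the only one left among those that ignore their names.
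\end{abstract}

\section{Introduction}

Most streaming platforms pay artists out of a common pool. Subscription fees are added up, each artist receives a score, and the pool is split in proportion to the scores. The choice of score has become contentious, and both Spotify and Deezer announced revisions of theirs in 2023. The debate usually takes the streams as given. Yet artists decide what to record and whom to promote it to, and the best decision depends on the score and on what the other artists do. A platform may thus wish to know whether these decisions can ever settle.

The axiomatic literature has mapped the possible scores in detail (e.g., Berganti\~{n}os and Moreno-Ternero, 2025a, 2025b, 2026). Berganti\~{n}os and Moreno-Ternero (2025c) introduce the large class of \textit{decomposable} indices and study three ``equal impact'' axioms within it. They find that only generalized pro-rata indices and the Shapley index satisfy two of the three. Strategic artists have been studied under particular methods (e.g., Lei, 2023; Yu, 2026). The sharing rules that guarantee a pure equilibrium are also known when payoffs are sums over resources (Chen et al., 2010; Gopalakrishnan et al., 2014). A pool, however, pays a \textit{ratio} of two sums over users, and so it links artists who have no listener in common.

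We ask which decomposable indices guarantee a pure equilibrium. We assume at least three artists and equal treatment of users, and in this summary also equal treatment of artists. With a fixed subscriber base, the answer consists of the generalized pro-rata indices and a one-parameter family, the \textit{beta indices}. If users can cancel, the answer is exactly the two classes singled out by the equal impact axioms. With production costs, only the Shapley index remains. For cancellations we also solve the problem without equal treatment of artists.

Section 2 sets up the games, the indices and the axioms, and Section 3 states the characterizations. Section 4 compares them with earlier work, Section 5 applies them to the reforms of Spotify and Deezer, and Section 6 closes. The Appendix contains the proofs.

\section{Streaming games}

\subsection{Preliminaries}

We build on the model of Berganti\~{n}os and Moreno-Ternero (2025a). The set of artists $N=\{1,\dots,n\}$ is fixed, with $n\geq3$. The set of users $M$ can be any finite set. The entry $t_{ij}\in\mathbb{Z}_+=\{0,1,\dots\}$ of a matrix $t$ counts the streams of artist $i$ by user $j$, and the column $t_{.j}$ is the \textit{profile} of $j$. Each user who streams something pays one unit. Revenue is therefore $m(t)$, the number of nonzero columns.

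For a profile $x$, let $L(x)=\{i\in N:x_i>0\}$, and let $x^{-i}$ be obtained from $x$ by setting $x_i$ to zero. We write $e_i$ for the $i$-th unit vector, $1_S=\sum_{i\in S}e_i$, and $y_N=\sum_{i\in N}y_i$ for any vector $y$.

A \textbf{streaming game} consists of a set of users $M$ and, for each artist $i$, a nonempty finite menu $A_i\subset\mathbb{Z}_+^M$. An element of $A_i$ lists the streams that a possible release would obtain. Each artist chooses one, and the choices form the rows of an \textit{outcome} $t$. The game is \textbf{closed} if no outcome has a zero column, so that revenue is always $|M|$.

\subsection{Indices}

Throughout, an \textbf{index} is a decomposable index that ignores the names of users. That is,
\[
I_i(t)=\sum_{j\in M}d_i(t_{.j}),
\]
where $d:\mathbb{Z}_+^N\to\mathbb{R}_+^N$ satisfies $d_i(x)=0$ if $x_i=0$, and $d_N(x)>0$ if $x\neq0$. The \textbf{reward} of artist $i$ is
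\[
R_i(t)=m(t)\,\frac{I_i(t)}{I_N(t)},
\]
with $R_i(0)=0$. Positive multiples of an index are regarded as the same index. An index is \textbf{neutral} if permuting the coordinates of $x$ permutes those of $d(x)$ in the same way.

For $i\in L(x)$, the \textbf{pro-rata}, \textbf{user-centric} and \textbf{Shapley} indices set $d_i(x)$ equal to $x_i$, $x_i/x_N$ and $1/|L(x)|$, respectively. A \textbf{generalized pro-rata} index has $d_i(x)=f_i(x_i)$ for some functions $f_i$. It is neutral when these functions coincide.

For $\theta>-1$, the \textbf{beta index} with parameter $\theta$ gives each $i\in L(x)$ the amount $d_i(x)=\beta_\theta(|L(x)|)$, where
\[
\beta_\theta(q)=\prod_{p=1}^{q-1}\frac{p}{p+\theta}.
\]
For $\theta=0$ it counts the listeners of each artist, and it is a generalized pro-rata index. For $\theta=1$ it is the Shapley index. For $\theta=2$ we get $\beta_2(q)=2/(q(q+1))$. The total weight $q\beta_\theta(q)$ of a user increases with the number $q$ of artists streamed if $\theta<1$, and decreases if $\theta>1$.

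Two more families appear when artists may be treated differently. Fix positive weights $(\lambda_i)_{i\in N}$ and an ordered partition of $N$. For $\varnothing\neq T\subseteq N$, let $\overline T$ be the intersection of $T$ with the first block that it meets. The associated \textbf{weighted Shapley} index is
\[
d_i(x)=\sum_{T\subseteq L(x):\,i\in\overline T}(-1)^{|T|+1}\frac{\lambda_i}{\sum_{k\in\overline T}\lambda_k}.
\]
This is the weighted Shapley value (Kalai and Samet, 1987) of the game on $L(x)$ in which each nonempty coalition is worth one. It is the probability that $i$ comes first in $L(x)$ under a certain random order.

A \textbf{residual} index has one artist $l$ who counts only for users who stream nobody else. For some $\kappa>0$, we have $d_l(x)=\kappa$ if $L(x)=\{l\}$, and $d_l(x)=0$ otherwise. Each $i\neq l$ has $d_i(x)=f_i(x_i)$, where $f_i(p)\geq\kappa$ for all $p\geq1$.

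\subsection{Axioms}

Artists maximize their rewards, and an \textit{equilibrium} is a Nash equilibrium in pure strategies. It need not exist.

\begin{example}\label{ex}
There are three artists and three users, with
\[
A_1=\{(1,0,0),(0,1,0)\},\quad A_2=\{(3,1,0),(1,3,0)\},\quad A_3=\{(0,0,1)\}.
\]
User-centric rewards are $(\frac14,\frac74,1)$ if artists 1 and 2 concentrate on the same user, and $(\frac12,\frac32,1)$ otherwise. Artist 1 deviates in the first case and artist 2 in the second.
\end{example}

Our basic axiom excludes such situations when the subscriber base is fixed.

\medskip\noindent\textbf{Equilibrium existence.} Each closed streaming game has an equilibrium.\medskip

One might care only about markets in which no artist is large. This leads to a weaker axiom for each $\sigma\in(1/n,1]$.

\medskip\noindent\textbf{$\sigma$-equilibrium existence.} Each closed streaming game in which $I_i(t)\leq\sigma I_N(t)$ for all artists $i$ and all outcomes $t$ has an equilibrium.\medskip

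The last two axioms strengthen the basic one. In the first, the choices of artists may affect revenue. In the second, releases are costly.

\medskip\noindent\textbf{Equilibrium existence under cancellations.} Each streaming game has an equilibrium.

\medskip\noindent\textbf{Equilibrium existence under costs.} For each closed streaming game and all functions $C_i:A_i\to\mathbb{R}_+$, the game with payoffs $R_i(t)-C_i(t_{i.})$ has an equilibrium.

\section{Results}

Our benchmark is Theorem 3 of Berganti\~{n}os and Moreno-Ternero (2025c), which is stated for a variable set of artists. It involves three axioms. \textit{Equal individual impact of similar users} says that users who stream an artist equally often contribute equally to her index. \textit{Equal global impact of users} says that all users contribute equally to the sum of the indices. \textit{Equal impact of artists} says that the departure of $i$ changes the index of $k$ as much as the departure of $k$ changes that of $i$.

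\begin{proposition}\label{known}
A decomposable index satisfies two of the three equal impact axioms if and only if it is a generalized pro-rata index or the Shapley index.
\end{proposition}

We use this result only for comparison. Our first result does not need neutrality. It says that the credit an artist obtains from a user may depend on \textit{whom} else the user streams, but not on \textit{how much}.

\begin{proposition}\label{structure}
If an index satisfies equilibrium existence, then there are functions $f_i$ and $g_i$ such that $d_i(x)=f_i(x_i)+g_i(L(x))$ for all $i$ and $x$.
\end{proposition}

Under neutrality, the two terms cannot be mixed and the second has only one degree of freedom.

\begin{theorem}\label{closed}
For a neutral index, the following hold.

$(a)$ It satisfies equilibrium existence if and only if it is a generalized pro-rata index or a beta index with $\theta>0$.

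$(b)$ For $\sigma\in(1/n,1]$, it satisfies $\sigma$-equilibrium existence if and only if it is a generalized pro-rata index or a beta index with $\theta>-1$ and $(1-\theta)\sigma\leq1$.

For these indices, each sequence of profitable unilateral deviations in a game covered by the corresponding axiom is finite.
\end{theorem}

The reason behind the theorem is the following. A deviation changes both the numerator and the denominator of an artist's reward, and the rate at which she trades one for the other depends on her market share. Her rivals can move that share, which opens the door to cycles. We show that cycles can be avoided only if the change in the denominator is always the same multiple $\gamma$ of the change in the numerator. The case $\gamma=1$ gives the generalized pro-rata indices, and the others give the beta indices, with $\theta=1-\gamma$. By statement $(b)$, excluding large artists only widens the range of $\theta$.

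We turn to cancellations, for which neutrality can be dropped.

\begin{theorem}\label{open}
An index satisfies equilibrium existence under cancellations if and only if it is a generalized pro-rata index, a residual index, or a weighted Shapley index.
\end{theorem}

No residual index is neutral, and the only neutral weighted Shapley index is the Shapley index. Hence the neutral indices in Proposition \ref{known} can be recovered from a requirement that does not mention impacts at all.

\begin{corollary}
A neutral index satisfies equilibrium existence under cancellations if and only if it is a generalized pro-rata index or the Shapley index.
\end{corollary}

Costs separate these two classes.

\begin{theorem}\label{costs}
A neutral index satisfies equilibrium existence under costs if and only if it is the Shapley index.
\end{theorem}

\section{Connections to the literature}

The indices in Theorem \ref{closed}, extended by the same formulas to smaller sets of artists, satisfy equal impact of artists. For a beta index, a user who streams $q$ artists including $i$ and $k$ contributes $\beta_\theta(q)-\beta_\theta(q-1)$ to both impacts, and other users contribute nothing. They are thus Shapley induced, by Theorem 2 of Berganti\~{n}os and Moreno-Ternero (2025c). The converse fails. The sum of the pro-rata and Shapley indices satisfies equal impact of artists, and each summand satisfies equilibrium existence, but Theorem \ref{closed} excludes the sum.

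The closest characterization is that of Gopalakrishnan et al.\ (2014), which extends Chen et al.\ (2010). When payoffs are sums over resources, a sharing rule guarantees an equilibrium exactly if it is a weighted Shapley value of the welfare it distributes. This settles our problem when $d_N$ is constant on nonzero profiles and $d(x)$ depends only on $L(x)$, and we invoke it for that case of Theorem \ref{open}. When $d_N$ varies, the pool changes the answer. For example, let a user who streams $q$ artists give each of them an arbitrary amount $g(q)>0$. If artists were paid their indices, every $g$ would guarantee an equilibrium (Rosenthal, 1973). With a pool, only multiples of $\beta_\theta$ with $\theta\geq0$ do. We borrow from this literature the method of building two-player counterexamples from many copies of a few resources (see also Harks and Klimm, 2012).

Ben-Porat and Tennenholtz (2018) characterize a Shapley recommendation rule by fairness, efficiency and equilibrium existence. They also show that proportional sharing of each user can preclude equilibria, which is the phenomenon in Example \ref{ex}. Their payoffs are again sums over users.

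Anagnostides et al.\ (2026) do consider ratios, in games of costly participation. They show that sharing a budget in proportion to Shapley values may leave no equilibrium, whereas paying marginal contributions divided by total value yields an ordinal potential. For $\theta\neq1$, beta rewards have this latter form up to a constant factor, and our existence argument is akin to theirs. The main content of our theorems lies in the converse statements, which exclude all other indices.

Finally, the numbers $\beta_\theta(q)$ are familiar from cooperative games. For $\theta>0$,
\[
\beta_\theta(q)=\int_0^1(1-p)^{q-1}\,\theta p^{\theta-1}\,dp .
\]
So the beta index is a semivalue (Dubey et al., 1981) of the game in which a coalition is worth the number of users it reaches. We take the name from the Beta Shapley values of Kwon and Zou (2022). To our knowledge, this family has not been derived from equilibrium existence before.

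\section{The reforms in the music industry}

\subsection{Spotify's threshold}

Berganti\~{n}os and Moreno-Ternero (2025c) model Spotify's reform as a threshold on the total streams of an artist, and they propose a threshold per user as an alternative. Both scores can vanish for all artists at once, so neither is an index in our sense. Still, under both the score of an artist depends only on her own row. In a closed game whose total score is always positive, each profitable deviation therefore raises the total score, and an equilibrium exists.

\subsection{Deezer's user cap}

The same authors model Deezer's cap by $d_i(x)=x_i\min\{1,1000/x_N\}$. This index violates equilibrium existence, as one sees by multiplying all streams in Example \ref{ex} by 1000. One might hope to repair it by dividing the capped weight in some other way. On a platform with more than 1000 artists, no neutral index that responds to stream counts can do so.

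\begin{corollary}
Suppose that a neutral index satisfies $d_N(x)\leq c\,d_N(e_1)$ for all $x$, where $c<n$. If it satisfies $\sigma$-equilibrium existence for some $\sigma\in(1/n,1]$, then it is a beta index. In particular, $d(x)$ depends only on $L(x)$.
\end{corollary}

This follows from Theorem \ref{closed}, because a neutral generalized pro-rata index has $d_N(1_N)=n\,d_N(e_1)$. There remain two ways of limiting heavy users that preserve equilibrium existence. A platform can cap each user--artist pair, with $d_i(x)=\min\{x_i,c\}$. It can also adopt a beta index with $\theta\geq1$, under which no user weighs more than one.

\section{Discussion}

Equilibrium existence removes almost all of the freedom that decomposability leaves, and it gives a strategic foundation to the indices selected by the equal impact axioms. Some limits should be kept in mind. The guarantee is required for all menus, so an excluded index may behave well in a particular market. An artist's choice also leaves the streams of the others unchanged, and a model with limited listening time could give a different answer. Finally, we have not classified the non-neutral indices that satisfy equilibrium existence in closed games. They include those in Theorem \ref{open} and have the form given in Proposition \ref{structure}.

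\section{Appendix}

\subsection{Games without equilibrium}

Add a coordinate $0$ that counts paying users. In $\mathbb{R}^{\{0\}\cup N}$, let $\psi(0)=0$ and $\psi(x)=e_0+d(x)$ for $x\neq0$. The sum $z_N$ still excludes coordinate $0$. Then
\[
R_i(t)=r_i\Big(\sum_{j\in M}\psi(t_{.j})\Big),\qquad\text{where } r_i(z)=\frac{z_0z_i}{z_N}.
\]
Let $K$ be the convex cone generated by the vectors $\psi(x)$, let $W$ be its linear span, and let $K^\circ$ be its interior in $W$. Each coordinate is nonnegative on $K$ and not identically zero, so it is positive on $K^\circ$. As $d(e_i)$ is a positive multiple of $e_i$, deleting coordinate $0$ maps $K$ onto $\mathbb{R}_+^N$. A linear map sends the relative interior of a convex set onto the relative interior of its image. Hence $(z_i)_{i\in N}$ takes all strictly positive values as $z$ ranges over $K^\circ$.

At $z\in K^\circ$, the first and second differentials of $r_i$, divided by $r_i(z)$, are
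\begin{align*}
D_i(y)&=\frac{y_0}{z_0}+\frac{y_i}{z_i}-\frac{y_N}{z_N},\\
Q_i(u,v)&=D_i(u)D_i(v)-\frac{u_0v_0}{z_0^2}-\frac{u_iv_i}{z_i^2}+\frac{u_Nv_N}{z_N^2}.
\end{align*}

Let $X$ be the set of admissible profiles: $\mathbb{Z}_+^N\setminus\{0\}$ for closed games, and $\mathbb{Z}_+^N$ under cancellations. Let $U_i$ be the span of the vectors $\psi(x)-\psi(x')$, where $x,x'\in X$ differ only in coordinate $i$. For $i\neq k$, an \textit{$(i,k)$-pattern} is a family of profiles $x^{ab}\in X$, with $a,b\in\{-1,1\}$, in which coordinate $i$ depends only on $a$, coordinate $k$ depends only on $b$, and the other coordinates are constant. Let $V_{ik}$ be the span of the \textit{alternating sums} $\sum_{a,b}ab\,\psi(x^{ab})$ of these patterns.

\begin{lemma}\label{test}
Let $i\neq k$ and $z\in K^\circ$. Suppose that one of the following holds.

(i) Some $w\in V_{ik}$ satisfies $D_i(w)D_k(w)<0$.

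(ii) Some $u\in U_i$ and $v\in U_k$ satisfy $D_i(u)=D_k(v)=0$ and $Q_i(u,v)Q_k(u,v)<0$.

Then there is a streaming game without equilibrium in which all columns of all outcomes belong to $X$. At all outcomes, the shares $I_l/I_N$ can be made arbitrarily close to $z_l/z_N$, $l\in N$. If the requirement $D_i(u)=D_k(v)=0$ is dropped from (ii), the same conclusion holds for a game with costs.
\end{lemma}

\noindent\textit{Proof.}
Let $\mathcal F$ be the convex cone generated by the maps $(a,b)\mapsto\psi(x^{ab})$ of the $(i,k)$-patterns. It contains each constant map with value in $K$.

We claim that, for $u\in U_i$, $v\in U_k$ and $w\in V_{ik}$, each of the maps $au$, $bv$ and $abw$ belongs to $\mathcal F$ after adding a suitable constant in $K$. The generators of the three spaces are closed under change of sign (for $V_{ik}$, replace $a$ by $-a$), so it suffices to consider generators. If $u=\psi(x)-\psi(x')$, take two copies of the pattern equal to $x$ when $a=1$ and to $x'$ when $a=-1$. They yield $\psi(x)+\psi(x')+au$. The case of $v$ is the same. If $w$ is the alternating sum of $(x^{ab})$, then
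\[
2\psi(x^{ab})+2\psi(x^{-a,-b})=\sum_{a',b'}\psi(x^{a'b'})+abw.
\]
This proves the claim. For each $c\in W$ and small $\varepsilon>0$ we have $z-\varepsilon c\in K$. So, for small $\varepsilon>0$, the cone $\mathcal F$ contains
\[
\zeta(a,b)=z+\varepsilon abw\ \text{ in case (i)},\qquad \zeta(a,b)=z+\varepsilon(au+bv)\ \text{ in case (ii)}.
\]

Let $i$ choose $a$ and $k$ choose $b$, with payoffs $r_i\circ\zeta$ and $r_k\circ\zeta$. By Taylor's formula,
\[
\frac{r_i(\zeta(1,b))-r_i(\zeta(-1,b))}{2r_i(z)}=
\begin{cases}
\varepsilon bD_i(w)+O(\varepsilon^2)&\text{in case (i)},\\
\varepsilon D_i(u)+\varepsilon^2bQ_i(u,v)+O(\varepsilon^3)&\text{in case (ii)},
\end{cases}
\]
and symmetrically for $k$. If $D_i(u)$ or $D_k(v)$ is nonzero, choose nonnegative costs whose differences cancel these terms. In all cases, for small $\varepsilon$ one player strictly prefers $a=b$ and the other strictly prefers $a=-b$.

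Now $\zeta$ is a finite nonnegative combination of the maps of patterns. The four strict preferences persist if its coefficients are replaced by nearby nonnegative rationals. As $r_i$ and $r_k$ are homogeneous of degree one, they also persist when coefficients and costs are multiplied by a common denominator. Create as many users following each pattern as its coefficient indicates. In the resulting streaming game, $i$ and $k$ have two rows each, the other artists have one, and there is no equilibrium. The shares tend to those of $z$ as $\varepsilon$ and the perturbation tend to zero. \hfill$\Box$

\medskip

For closed games, coordinate $0$ vanishes on $U_i$ and $V_{ik}$, so these spaces can be computed with $d$ in place of $\psi$. Let $s\in\mathbb{R}^N$ satisfy $s_N=1$ and $0<s_l<\sigma$ for all $l$. Apply Lemma \ref{test} at a point $z\in K^\circ$ with $z_l=s_l$ for all $l\in N$. Under $\sigma$-equilibrium existence, case (i) gives
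\begin{equation}\label{first}
(w_i-s_iw_N)(w_k-s_kw_N)\geq0\qquad\text{for all }w\in V_{ik}.
\end{equation}
Next, let $u\in U_i$ and $v\in U_k$ satisfy $u_N=v_N=1$, $u_i=s_i$ and $v_k=s_k$. Then $D_i(u)=D_k(v)=0$, $Q_i(u,v)=1-v_i/s_i$ and $Q_k(u,v)=1-u_k/s_k$. So case (ii) gives
\begin{equation}\label{second}
(v_i-s_i)(u_k-s_k)\geq0.
\end{equation}

\subsection{Proof of Proposition \ref{structure}}

Let $X=\mathbb{Z}_+^N\setminus\{0\}$. Taking $\sigma=1$ and using continuity, (\ref{first}) holds for all $s\geq0$ with $s_N=1$. This is the only consequence of equilibrium existence that we use.

\textit{Claim. Let $|S|\geq2$ and let $y\in\mathbb{R}^N$ vanish outside $S$. If $y\in V_{ik}$ for all distinct $i,k\in S$, then $y=0$.}

Take any $s\geq0$ that vanishes outside $S$ and has $s_N=1$. The numbers $y_i-s_iy_N$, $i\in S$, add up to zero, and by (\ref{first}) no two of them have opposite signs. So they all vanish and $y=y_Ns$. There is more than one such $s$, so $y_N=0$ and $y=0$.

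Now define $f_i(p)=d_i(pe_i)$ and $g_i(x)=d_i(x)-f_i(x_i)$. The functions $g$ and $d$ have the same alternating sum on each pattern. We show by induction on $|S|$ that $g$ is constant on $\{x:L(x)=S\}$. For $|S|\leq1$ it is zero there.

Let $|S|\geq2$. It suffices to consider $x$ and $x'$ with $L(x)=L(x')=S$ that differ in a single coordinate $l$. Put $y=g(x)-g(x')$, which vanishes outside $S$. By the induction hypothesis, $g$ takes the same value at $x$ and $x'$ once the same nonempty set of coordinates in $S\setminus\{l\}$ has been set to zero in both.

For $i\in S\setminus\{l\}$, consider the pattern through $x$ in which coordinate $i$ ranges over $\{0,x_i\}$ and coordinate $l$ over $\{x'_l,x_l\}$. Its alternating sum is $y$, so $y\in V_{il}$. For distinct $i,k\in S\setminus\{l\}$, consider the patterns through $x$ and through $x'$ in which these coordinates range over $\{0,x_i\}$ and $\{0,x_k\}$. Their alternating sums differ by $y$, so $y\in V_{ik}$. All the profiles used belong to $X$, because coordinate $l$ is positive. By the claim, $y=0$. \hfill$\Box$

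\subsection{Proof of Theorem \ref{closed}}

Statement $(a)$ is the case $\sigma=1$ of statement $(b)$, since $\theta=0$ gives a generalized pro-rata index. We prove $(b)$. The definition of $\beta_\theta$ gives, for $q\geq1$,
\begin{equation}\label{beta}
(q+1)\beta_\theta(q+1)-q\beta_\theta(q)=(1-\theta)\beta_\theta(q+1).
\end{equation}

We first show that the listed indices admit no infinite sequence of profitable deviations, which implies the axiom. Under a generalized pro-rata index, a deviation by $i$ in a closed game changes neither revenue nor the indices of the others. If it is profitable, it raises $I_i$ and hence $I_N$.

Consider now a beta index with $(1-\theta)\sigma\leq1$, and a game covered by the axiom, with $m$ users. Rosenthal's (1973) potential is
\[
\Phi(t)=\sum_{j\in M}\ \sum_{q=1}^{|L(t_{.j})|}\beta_\theta(q).
\]
The difference $\Phi-I_i$ does not depend on row $i$. Adding up (\ref{beta}) yields $q\beta_\theta(q)=\theta+(1-\theta)\sum_{p=1}^q\beta_\theta(p)$ for $q\geq1$. As the game is closed, $I_N=\theta m+(1-\theta)\Phi$. Therefore $E_i=I_N-(1-\theta)I_i$ does not depend on row $i$ either. Moreover $E_i\geq0$, because $0\leq I_i\leq\sigma I_N$ and $(1-\theta)\sigma\leq1$. If $t$ and $t'$ differ only in row $i$, then
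\[
R_i(t')-R_i(t)=\frac{mE_i\,\big(I_i(t')-I_i(t)\big)}{I_N(t)I_N(t')}=\frac{mE_i\,\big(\Phi(t')-\Phi(t)\big)}{I_N(t)I_N(t')}.
\]
So each profitable deviation raises $\Phi$.

Conversely, consider a neutral index that satisfies $\sigma$-equilibrium existence, and let $X=\mathbb{Z}_+^N\setminus\{0\}$. Put $f(p)=d_i(pe_i)$, which does not depend on $i$, and normalize $f(1)=1$. As $\sigma>1/n$, (\ref{first}) and (\ref{second}) apply to all share vectors $s$ near $(1/n,\dots,1/n)$.

\medskip
\textit{Step 1. There is $\gamma$ such that $u_N=\gamma u_i$ for all $i\in N$ and $u\in U_i$.}

Suppose not. By neutrality, there is then no such $\gamma$ for $i=1$. The vector $d(1_{\{1,2\}})-d(e_2)\in U_1$ has a positive first coordinate, by neutrality and $d_N>0$. It follows that $u\mapsto(u_1,u_N)$ maps $U_1$ onto $\mathbb{R}^2$.

If $u\mapsto(u_1,u_2,u_N)$ mapped $U_1$ onto $\mathbb{R}^3$, by neutrality it would also map $U_2$ onto $\mathbb{R}^3$. We could then choose $u\in U_1$ with image $(s_1,s_2+1,1)$ and $v\in U_2$ with image $(s_1-1,s_2,1)$, contradicting (\ref{second}). So there are $\alpha,\alpha'$ with $u_2=\alpha u_1+\alpha'u_N$ on $U_1$. Permutations that fix artist 1 preserve $U_1$, and hence $u_2=\dots=u_n$ on $U_1$.

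By neutrality, this means that a change of any coordinate $i$ of a profile, within $X$, changes $d_l$ by the same amount for all $l\neq i$. That amount is zero if $x_l=0$ for some $l\neq i$. If $L(x)\neq N$ and $k\in L(x)$, we may therefore set the coordinates other than $k$ to zero, one at a time, and obtain $d_k(x)=f(x_k)$.

If $L(x)=N$, comparing $x$ with $x^{-i}$ shows that $d_l(x)-f(x_l)$ is the same for all $l\neq i$. Since $i$ is arbitrary and $n\geq3$, it is the same number $\phi$ for all $l\in N$. The pattern through $x$ in which the first two coordinates range over $\{0,x_1\}$ and $\{0,x_2\}$ has alternating sum $\phi1_N$. By (\ref{first}), $\phi^2(1-ns_1)(1-ns_2)\geq0$. Choosing $s_1>1/n>s_2$ gives $\phi=0$.

Thus $d_i(x)=f(x_i)$ for all $i$ and $x$. But then $\gamma=1$ has the required property, a contradiction.

\medskip
\textit{Step 2. The index is a generalized pro-rata index or the beta index with $\theta=1-\gamma$.}

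Step 1, applied to $d(pe_i)-d(e_i)$, gives $(1-\gamma)(f(p)-1)=0$ for $p\geq1$. Applied to $d(x)-d(x^{-i})$, it gives
\begin{equation}\label{rec}
d_N(x)-d_N(x^{-i})=\gamma\,d_i(x)\qquad\text{if }|L(x)|\geq2\text{ and }i\in L(x).
\end{equation}
At $x=1_{\{1,2\}}$ this reads $(2-\gamma)d_1(x)=1$, so $\gamma<2$. Adding (\ref{rec}) over $i\in L(x)$,
\[
(|L(x)|-\gamma)\,d_N(x)=\sum_{i\in L(x)}d_N(x^{-i}).
\]
So $f$ and $\gamma$ determine $d_N$ recursively. If $\gamma\neq0$, they also determine $d$, through (\ref{rec}). There are three cases.

If $\gamma=1$, the generalized pro-rata index given by $f$ satisfies (\ref{rec}), so it is our index.

If $\gamma\notin\{0,1\}$, then $f(p)=1$ for all $p\geq1$. By (\ref{beta}), the beta index with $\theta=1-\gamma>-1$ satisfies (\ref{rec}), so it is our index.

If $\gamma=0$, then $f(p)=1$ for all $p\geq1$ and $d_N=1$ on $X$. Hence $w_N=0$ on each $V_{ik}$. Inequality (\ref{first}) then does not involve $s$, so it holds for all $s$. The proof of Proposition \ref{structure} applies and shows that $d(x)=d(1_{L(x)})$. By neutrality we have the Shapley index, that is, $\theta=1$.

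\medskip
\textit{Step 3. We have $\gamma\sigma\leq1$.}

Suppose that $\gamma\sigma>1$. Then $1<\gamma<2$, and we have a beta index with $\theta\neq0$. Let
\[
w=d(1_{\{1,2,3\}})-d(1_{\{2,3\}})-d(1_{\{1,3\}})+d(e_3)\in V_{12}\cap U_1.
\]
Then $w_1=w_2=\beta_\theta(3)-\beta_\theta(2)\neq0$ and $w_N=\gamma w_1$. Choose $s_1\in(1/\gamma,\sigma)$ and divide $1-s_1$ equally among the other artists. Their shares are below $1/2<1/\gamma<\sigma$. Hence $(1-\gamma s_1)(1-\gamma s_2)<0$, contradicting (\ref{first}). \hfill$\Box$

\medskip

The weighted Shapley indices show that neutrality is needed in the theorem. So is $n\geq3$, because with two artists the sum of the pro-rata and Shapley indices satisfies equilibrium existence. In a closed game with two artists, each user streams one of them at all outcomes, so $L(t_{.j})$ depends on at most one row. Hence, for each $\mu$, the function $I_1-\mu I_N$ is a function of row 1 plus a function of row 2, and it has a saddle point. The saddle value is continuous in $\mu$, nonnegative at $0$ and nonpositive at $1$. At a value of $\mu$ where it vanishes, the saddle point is also a saddle point of $I_1/I_N$, and thus an equilibrium. This way of handling a ratio is due to Dinkelbach (1967).

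\subsection{Proof of Theorem \ref{open}}

We use Theorem 1 of Gopalakrishnan et al.\ (2014), for a single welfare function. Fix numbers $\varphi_i(S)$ for $i\in S\subseteq N$. Consider the games in which each player chooses a subset of a finite set of resources from a given collection, and receives $\varphi_i(S)$ from each chosen resource, where $S$ is the set of players who choose it. The theorem states that all these games have a pure equilibrium if and only if there are positive weights and an ordered partition of $N$ such that, for each $S$, the vector $\varphi(S)$ is the associated weighted Shapley value of the game $T\mapsto\sum_{i\in T}\varphi_i(T)$ on $S$.

Suppose that $d(x)$ depends only on $L(x)$ and that $d_N(x)=1$ for $x\neq0$. Then $R=I$, and streaming games are exactly the games above, with users as resources. So such an index satisfies equilibrium existence under cancellations if and only if it is a weighted Shapley index.

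Next consider a generalized pro-rata or residual index. Call all artists \textit{ordinary}, except for the artist $l$ of a residual index. Let $P(t)$ be the set of ordinary artists with a nonzero row, and let
\[
\Psi(t)=\frac{m(t)}{I_N(t)}\prod_{i\in P(t)}I_i(t),\qquad\Psi(0)=0.
\]
The index of an ordinary artist depends only on her own row. So a profitable deviation by an ordinary artist either adds her to $P$, or preserves $P$ and multiplies $\Psi$ by the same factor as her reward.

For deviations by $l$, fix the other rows. Let $m'$ be the number of users who stream some ordinary artist, and let $F=\sum_{i\neq l}I_i\geq\kappa m'$. If $h$ users stream only $l$, then $m/I_N=(m'+h)/(F+\kappa h)$, which we read as zero if $m'=h=0$. This ratio is nondecreasing in $h$, and so is $R_l=\kappa h\,m/I_N$. A profitable deviation by $l$ therefore raises $m$, preserves $P$ and does not lower $\Psi$. Thus each profitable deviation raises $(|P|,\Psi,m)$ lexicographically, and an equilibrium exists.

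Conversely, consider an index that satisfies the axiom, and let $X=\mathbb{Z}_+^N$. By Proposition \ref{structure} and its proof, $d_i(x)=f_i(x_i)+g_i(L(x))$, where $f_i(p)=d_i(pe_i)>0$ for $p\geq1$, and $g_i(S)=0$ if $i\notin S$ or $S=\{i\}$.

If $d_N$ is constant on nonzero profiles, normalize it to one. Then $f_i(p)=1$ for $p\geq1$, so $d(x)$ depends only on $L(x)$, and the index is a weighted Shapley index. Assume from now on that $d_N$ is not constant on nonzero profiles.

\medskip
\textit{Step 1. There are numbers $\kappa_i$, at most one of them nonzero, such that $g_i(T)=-\kappa_i$ whenever $i\in T$ and $|T|\geq2$.}

Fix $i\neq k$. For $S\subseteq N\setminus\{i,k\}$, let
\[
w^S=\psi(1_{S\cup\{i,k\}})-\psi(1_{S\cup\{i\}})-\psi(1_{S\cup\{k\}})+\psi(1_S)\in V_{ik}.
\]
Put $w=w^\varnothing$, and $w'=w^S$ for some $S\neq\varnothing$. Then $w_0=-1$ and $w'_0=0$. By Lemma \ref{test}(i), $(D_i,D_k)$ does not map $V_{ik}$ onto $\mathbb{R}^2$ at any $z\in K^\circ$. Hence $D_i(w)D_k(w')=D_k(w)D_i(w')$.

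Write $\Delta(y)=y_iz_k-y_kz_i$, so that $D_i(y)-D_k(y)=\Delta(y)/(z_iz_k)$. The last equality becomes $D_i(w)\Delta(w')=D_i(w')\Delta(w)$. Multiplying by $z_0z_iz_N$,
\begin{equation}\label{poly}
z_iz_N\,\Delta(w')=z_0\big[(w_iz_N-w_Nz_i)\Delta(w')-(w'_iz_N-w'_Nz_i)\Delta(w)\big].
\end{equation}
As $K^\circ$ is open in $W$, this is an identity of polynomials on $W$. The nonzero linear form $z_0$ must therefore divide one of the linear forms $z_i$, $z_N$ and $\Delta(w')$.

It does not divide $z_N$, because $d_N$ is not constant. For $l\notin\{i,k\}$, both $z_i$ and $\Delta(w')$ vanish at $\psi(e_l)$, where $z_0=1$. So either of them is a multiple of $z_0$ only if it is zero. As $z_i$ and $z_k$ are linearly independent on $W$, we conclude that $w'_i=w'_k=0$. Then (\ref{poly}) reduces to $w'_N\Delta(w)=0$. Thus $w'_N=0$ or $w_i=w_k=0$.

Now $w'_i=g_i(S\cup\{i,k\})-g_i(S\cup\{i\})$. Since $i$, $k$ and $S\neq\varnothing$ were arbitrary, $g_i(T)=g_i(N)$ whenever $i\in T$ and $|T|\geq2$. Call this number $-\kappa_i$. For $S=\{l\}$ we obtain $w'_N=\kappa_l$, whereas $w_i=-\kappa_i$ and $w_k=-\kappa_k$. So $\kappa_l\neq0$ implies $\kappa_i=\kappa_k=0$ for any two other artists $i$ and $k$. This completes the step.

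\medskip

If all $\kappa_i$ vanish, we have a generalized pro-rata index. Otherwise let $\kappa=\kappa_l\neq0$. Then $d_i(x)=f_i(x_i)$ for $i\neq l$, and
\[
d_l(x)=\begin{cases}\phi(x_l)+\kappa&\text{if }L(x)=\{l\},\\ \phi(x_l)&\text{otherwise},\end{cases}
\]
where $\phi(0)=0$ and $\phi(p)=f_l(p)-\kappa$ for $p\geq1$. Fix distinct artists $i,k\neq l$.

\medskip
\textit{Step 2. The function $\phi$ is zero.}

The space $U_i$ contains
\begin{gather*}
\psi(1_{\{i,k\}})-\psi(e_k)=f_i(1)e_i,\qquad\psi(e_i)-\psi(0)=f_i(1)e_i+e_0,\\
\psi(1_{\{i,l\}})-\psi(e_l)=f_i(1)e_i-\kappa e_l.
\end{gather*}
So it contains $e_0$, $e_i$ and $e_l$. Suppose that $\phi(p)\neq0$ for some $p$. The space $U_l$ contains $\psi(pe_l+e_k)-\psi(e_k)=\phi(p)e_l$ and $\psi(e_l)-\psi(0)$, so it contains $e_0$ and $e_l$.

Take $z\in K^\circ$ with $z_N=1$. For $\tau\in\mathbb{R}$, let
\begin{align*}
u&=\tau e_i+e_l+z_0\Big(1+\tau-\frac{\tau}{z_i}\Big)e_0\in U_i,\\
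v&=e_l+z_0\Big(1-\frac1{z_l}\Big)e_0\in U_l.
\end{align*}
Then $D_i(u)=D_l(v)=0$, and
\[
Q_i(u,v)=\frac1{z_l}-\tau\,\frac{1-z_i-z_l}{z_iz_l},\qquad Q_l(u,v)=Q_i(u,v)-\frac1{z_l^2}.
\]
Since $1-z_i-z_l\geq z_k>0$, we can choose $\tau$ so that $0<Q_i(u,v)<1/z_l^2$. Lemma \ref{test}(ii) then gives a game without equilibrium, a contradiction.

\medskip
\textit{Step 3. The index is residual.}

By Step 2, $\kappa=f_l(1)>0$. Let
\[
w=\psi(e_i)+\psi(e_l)-\psi(1_{\{i,l\}})-\psi(0)=e_0+\kappa e_l\in V_{il}.
\]
At each $z\in K^\circ$ we have $D_l(w)=1/z_0+\kappa(1/z_l-1/z_N)>0$. By Lemma \ref{test}(i), $D_i(w)=1/z_0-\kappa/z_N\geq0$. Thus $z_N\geq\kappa z_0$ on $K^\circ$, and by continuity on $K$. At $z=\psi(pe_i)$ with $p\geq1$, this says that $f_i(p)\geq\kappa$. As $i\neq l$ was arbitrary, the index is residual. \hfill$\Box$

\subsection{Proof of Theorem \ref{costs}}

Under the Shapley index, $R=I$. With $\Phi$ as in the proof of Theorem \ref{closed}, each profitable deviation raises $\Phi(t)-\sum_{i\in N}C_i(t_{i.})$. So an equilibrium exists.

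Conversely, consider a neutral index that satisfies the axiom, and let $X=\mathbb{Z}_+^N\setminus\{0\}$. Costs may be zero, so Theorem \ref{closed}$(a)$ applies. Suppose that the index is not the Shapley index. In the notation of that proof, either it is a generalized pro-rata index and $\gamma=1$, or it is a beta index with $\theta>0$ and $\gamma=1-\theta\neq0$.

Let $u\in U_1$ and $v\in U_2$ be the multiples of $d(1_{\{1,3\}})-d(e_3)$ and $d(1_{\{2,3\}})-d(e_3)$ with $u_1=v_2=1$. Then $u_2=v_1=0$ and $u_N=v_N=\gamma$. Put $u^\tau=u+\tau(e_2-e_3)$. At $z\in K^\circ$ with $z_N=1$,
\[
Q_1(u^\tau,v)=\gamma\Big(2\gamma-\frac1{z_1}\Big),\qquad Q_2(u^\tau,v)=\gamma\Big(2\gamma-\frac{1+\tau}{z_2}\Big).
\]
For a generalized pro-rata index, take $\tau=0$ and $z_1>1/2>z_2$. The two numbers then have opposite signs.

For a beta index, $U_1$ contains
\[
\big[d(1_{\{1,2\}})-d(e_2)\big]-\big[d(1_{\{1,3\}})-d(e_3)\big]=-\frac{\theta}{1+\theta}\,(e_2-e_3),
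\]
so $u^\tau\in U_1$ for all $\tau$. Take $z_1=z_2=1/n$. Then $Q_1(u^\tau,v)=\gamma(2\gamma-n)\neq0$, and we can choose $\tau$ so that $Q_2(u^\tau,v)$ has the opposite sign.

In both cases, the last statement of Lemma \ref{test} gives a closed game with costs and without equilibrium, a contradiction. \hfill$\Box$

\section*{References}

\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Anagnostides, I., Bhawalkar, K., Liaw, C., Mehta, A., Paes Leme, R., Teng, Y., Velegkas, G., Zheng, W., 2026. Compensation design. arXiv:2607.14438.
\item Ben-Porat, O., Tennenholtz, M., 2018. A game-theoretic approach to recommendation systems with strategic content providers. Advances in Neural Information Processing Systems 31.
\item Berganti\~{n}os, G., Moreno-Ternero, J.D., 2025a. Revenue sharing at music streaming platforms. Management Science 71(10).
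\item Berganti\~{n}os, G., Moreno-Ternero, J.D., 2025b. The Shapley index for music streaming platforms. arXiv:2411.07166.
\item Berganti\~{n}os, G., Moreno-Ternero, J.D., 2025c. New methods to compensate artists in music streaming platforms. arXiv:2510.25275.
\item Berganti\~{n}os, G., Moreno-Ternero, J.D., 2026. Monotonicity in streaming problems. arXiv:2610.25167.
\item Chen, H.-L., Roughgarden, T., Valiant, G., 2010. Designing network protocols for good equilibria. SIAM Journal on Computing 39, 1799--1832.
\item Dinkelbach, W., 1967. On nonlinear fractional programming. Management Science 13, 492--498.
\item Dubey, P., Neyman, A., Weber, R.J., 1981. Value theory without efficiency. Mathematics of Operations Research 6, 122--128.
\item Gopalakrishnan, R., Marden, J.R., Wierman, A., 2014. Potential games are necessary to ensure pure Nash equilibria in cost sharing games. Mathematics of Operations Research 39, 1252--1296.
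\item Harks, T., Klimm, M., 2012. On the existence of pure Nash equilibria in weighted congestion games. Mathematics of Operations Research 37, 419--436.
\item Kalai, E., Samet, D., 1987. On weighted Shapley values. International Journal of Game Theory 16, 205--222.
\item Kwon, Y., Zou, J., 2022. Beta Shapley: a unified and noise-reduced data valuation framework for machine learning. Proceedings of AISTATS.
\item Lei, X., 2023. Pro-rata vs user-centric in the music streaming industry. Economics Letters 226, 111111.
\item Rosenthal, R.W., 1973. A class of games possessing pure-strategy Nash equilibria. International Journal of Game Theory 2, 65--67.
\item Yu, H., 2026. On click-fraud under pro-rata revenue sharing rule. arXiv:2601.09573.
\end{list}

\end{document}
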